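\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\coda}{\textsc{coda}}
\newcommand{\smi}{\textsc{smile}}

\title{Online Reciprocal Recommendation without Clusterability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online reciprocal recommendation, a matchmaker has $T$ rounds to uncover mutual likes between two parties of $n$ users who log in at random. Vitale, Parotsidis and Gentile proved that a constant fraction of the matches can be uncovered when preferences are clusterable and $T$ is large enough. We prove a guarantee that holds for arbitrary preferences. Our matchmaker competes with every allocation of recommendations, at a cost set by the description length of that allocation. Under the hypotheses of their theorem it uncovers a $1-o(1)$ fraction of the matches. It also handles markets that have no clusters. If preferences are signs of inner products in $\mathbb{R}^d$, it comes within $O(n^{3/2}\sqrt{d\log n})$ matches of an omniscient matchmaker at every horizon. For any preferences, it comes within $O(\sqrt{nkT\log n})$ of the best allocation made of $k$ blocks. Both rates are optimal in the worst case up to a factor $\sqrt{\log n}$. The general matchmaker is not computationally efficient. We give polynomial-time variants for clusters and, with a weaker bound, for blocks.
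\end{abstract}

\section{Introduction}

On a dating site or a recruitment platform, a recommendation pays off only if the two people involved accept each other. They answer separately, whenever they happen to log in, and each of them answers a limited number of times. Vitale, Parotsidis and Gentile~\cite{VPG} cast this situation as a sequential learning problem with $n$ users per side, $T$ rounds and $M$ hidden matches. They showed that some structure is needed to beat random sampling, and they chose clusterability: the vectors of feedback received by the users lie close to $C$ prototypes. Their main theorem~\cite[Theorem~3]{VPG} says that their algorithm \smi\ uncovers $\Theta(M)$ matches once $T$ dominates $nC+n^3\log n/M$, provided that an omniscient matchmaker would uncover all $M$.

Many simple markets are not clusterable. In a latent factor model of dimension $O(\log n)$, any two users may receive different feedback from a quarter of the other side. A market may split into a few communities of mutual likes and still have unrelated feedback vectors, because of what happens between communities. Flipping a small constant fraction of the signs at random also destroys all tight clusters.

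In this paper we remove the assumption on the preferences, and ask only that some good allocation of recommendations have a short description. Section~\ref{s:prelim} recalls the protocol and defines allocations, which we call plans. Section~\ref{s:limits} gives a lower bound for latent factor models and relates plans to the omniscient matchmaker. Section~\ref{s:model} contains the main result, Theorem~\ref{t:main}: a lower bound on the number of uncovered matches that holds for all preferences and against all plans. Its specialization to clusters strengthens the theorem of~\cite{VPG} in both hypotheses and conclusion (Remark~\ref{r:compare}). Other specializations cover the three kinds of market just described. The same section shows that the bound is nearly tight, and discusses running time. Proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

We use the protocol of~\cite{VPG}. There are $n$ boys $B$ and $n$ girls $G$. A fixed unknown function $\sigma:(B\times G)\cup(G\times B)\to\{-1,+1\}$ has $\sigma(u,v)=+1$ when $u$ likes $v$. The \emph{column} of a user $v$ is the vector $\sigma(\cdot,v)$. Let $E=B\times G$ be the set of pairs, let $\scM\subseteq E$ be the set of \emph{matches} (pairs who like each other), and let $M=|\scM|$.

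There are $T\le n^2$ rounds. In each round a uniformly random boy $b$ logs in, and the matchmaker picks a girl $g'$ and sees $\sigma(b,g')$. Then the same happens with the sides exchanged. A match is \emph{uncovered} once both of its signs have been seen, and $M_T(A)$ counts the matches uncovered by algorithm $A$. We write
\[
\tau=T/n,\qquad p=T/n^2,
\]
so that $\tau$ is the expected number of logins per user. Logarithms are natural, $n$ is large, and \emph{w.h.p.} means with probability $1-O(1/n)$. The letter $c$ denotes absolute constants that may change from line to line. We fix a sufficiently large absolute constant $c_0$ and call $\eps$ \emph{admissible} if
\[
\sqrt{c_0\log n/\tau}\le\eps\le 1/10 .
\]

For $x:E\to[0,1]$ and $H\subseteq E$, put $x(H)=\sum_{e\in H}x_e$ and $|x|=x(E)$. Let $H(u)$ be the set of pairs in $H$ that contain user $u$. A \emph{plan} is a function $x:E\to[0,1]$ such that $x(E(u))\le\tau$ for all $u$. One may think of $x_e$ as the probability that the two users of $e$ are recommended to each other, so the plan is worth $x(\scM)$ matches. Every plan has $|x|\le T$. Let $V_\kappa(H)$ be the largest $|x|$ over plans supported on $H$ with entries at most $\kappa$, and let $V=V_1$.

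To \emph{serve} a set $F\subseteq E$ during a period means to show each user, at successive logins, his or her partners in $F$. Once these run out, the user gets arbitrary recommendations.

\section{General Limitations and Optimal Behavior}\label{s:limits}

Say that $\sigma$ has \emph{latent dimension} $d$ if there are vectors $a_u,a'_u\in\mathbb{R}^d$ such that $\sigma(u,v)\langle a_u,a'_v\rangle>0$ for all $u,v$ on opposite sides. The vectors are not known to the matchmaker. Already in dimension $3$, learning takes of order $n^3/M$ rounds.

\begin{theorem}\label{t:latentLB}
Let $1\le r\le N$ be integers, with $N$ dividing $n$. There is a random $\sigma$ of latent dimension $2r+1$, with $M=rn^2/N$, on which every algorithm $A$ satisfies
\[
\E M_T(A)\le \frac{2TM}{rn^3}\,M .
\]
If $T\ge\max\{2M,\,cn\log n\}$, then w.h.p.\ a matchmaker that knows $\sigma$ uncovers all $M$ matches.
\end{theorem}

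\begin{definition}
The \emph{Omniscient Matchmaker} knows $\sigma$ and the whole sequence of logins, and uncovers as many matches as possible. This number is denoted by $M_T^*$.
\end{definition}

Let $n$ be a power of two and $r\le n/32$. In Theorem~\ref{t:latentLB}, take for $N$ the power of two in $[\sqrt{8rn},2\sqrt{8rn})$, and take $T=2M$. With $d=2r+1$, every algorithm then has
\begin{equation}\label{e:latentLB}
\E[M_T^*-M_T(A)]=\Omega(n^{3/2}\sqrt d).
\end{equation}

Plans capture the Omniscient Matchmaker almost exactly. If $\eps$ is admissible, then w.h.p.\ no user logs in more than $(1+\eps)\tau$ times (Lemma~\ref{l:conc}). The indicator of the matches it uncovers, divided by $1+\eps$, is then a plan. Hence w.h.p.
\begin{equation}\label{e:omni}
M_T^*\le(1+\eps)V(\scM).
\end{equation}

\section{A model based on the description length of plans}\label{s:model}

We allow $\sigma$ to be arbitrary, and charge each plan for its complexity.

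\begin{definition}
A \emph{code} assigns a length $\ell(H)\in(0,\infty]$ to each nonempty $H\subseteq E$, in such a way that $\sum_H e^{-\ell(H)}\le n^{-2}$. For nonnegative weights $w=(w_H)$ on the sets of finite length, put
\[
x_w=\sum_H w_H\one_H,\qquad \ell(w)=\sum_H w_H\ell(H).
\]
The \emph{description length} of a plan is $\|x\|_\ell=\min\{\ell(w):x_w=x\}$, or $\infty$ if there is no such $w$.
\end{definition}

The matchmaker may choose its code after seeing some feedback. This matters for clusters. Writing down $C$ prototypes takes $nC$ bits, but once they have been observed, a clustered market is described by one pointer per user. Codes can also be merged: if $\ell_1,\dots,\ell_n$ are codes, so is $\min_i\ell_i+\log n$, and it is at most $\frac32\ell_i$ for each $i$. So one code can serve for all the corollaries below.

\medskip\noindent\textbf{Related work.}
The closest work is~\cite{VPG}, and we know of no later published improvement of its main theorem. We borrow from it the ideas of starting with a random sample of pairs and of collecting much feedback on a few representatives. One-sided recommendation without repetition has been analyzed for clustered preferences in stochastic models~\cite{Ariu,BK}, and for adversarially perturbed biclustered matrices by Pasteris et al.~\cite{Orca}. Giraud et al.~\cite{Giraud} study link discovery in the stochastic block model, with a cap on the queries per node.

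Charging for description length goes back to Occam bounds~\cite{Occam}. In apple tasting~\cite{HLL,Raman}, which has no per-user budgets, $n^2$ items and a finite class $\scH$ lead to bounds of the form $n\sqrt{\log|\scH|}$. We obtain the same form in Corollary~\ref{c:family}. Srebro, Alon and Jaakkola~\cite{SAJ} used the counting of sign patterns in collaborative filtering, as we do in Corollary~\ref{c:latent}.

Our last phase follows the scheme of Dud\'ik et al.~\cite{Dudik} and Agarwal et al.~\cite{Agarwal} for contextual bandits, which bounds the variance of each policy's estimate by that policy's regret. Its extension to knapsack constraints~\cite{ADL} needs every budget to exceed the square root of the number of contexts. This fails here, with $n^2$ pairs and budgets $\tau\le n$. We handle the budgets by dividing the pairs among the epochs in advance, and by exploring with the logins that the current plan leaves unused.

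\subsection{A Code-Driven Algorithm}

Our matchmaker, \coda\ (COde-Driven Allocation), takes an admissible $\eps$ and a rule that selects a code from the observations of its first two phases.

\medskip\noindent\textbf{Phase 0 (sampling), $\lfloor\eps T\rfloor$ rounds.}
Give each pair an independent uniform \emph{key} in $[0,1]$. Serve the pairs whose key is at most $p_0=\eps p/2$.

\medskip\noindent\textbf{Phase I (panel), $\lfloor\eps T\rfloor$ rounds.}
Among the matches served in Phase~0, take the $s=\lfloor\eps\tau/4\rfloor$ with the smallest keys, or all of them if there are fewer. The \emph{panel} consists of their endpoints, together with a random set that contains each user independently with probability $p_0/4$. Show every user all panel members of the other side. Then select the code $\ell$.

\medskip\noindent\textbf{Phase II (matching).}
Let $J$ be the largest integer with $2^{J-1}\eps\le1/10$. For $1\le j\le J$ put
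\[
\eps_j=2^{J-j}\eps,\qquad q_j=\tfrac34\,4^{j-J},\qquad \tau_j=(1+\eps_j)q_j\tau,\qquad
\pi_j(w)=\eps_j|x_w|+\frac{\ell(w)}{\eps_jq_jp}.
\]
Using fresh randomness, place each pair independently in at most one of the sets $E_1,\dots,E_J$, choosing $E_j$ with probability $q_j$. Define the polytope
\[
\scW=\{w\ge0:\ x_w\le1,\ \ x_w(E_j(u))\le\tau_j\text{ for all }j,u\}.
\]
For $v\in\scW$, let $y_u=x_v(E_j(u))/\tau_j\in[0,1]$ be the relative load of user $u$ in epoch $j$. For $e=(b,g)\in E_j$ and $w\in\scW$, define
\[
\nu_e(v)=(1-6\eps_j)\max\bigl\{(x_v)_e,\ p(1-y_b)(1-y_g)\bigr\}+\eps_jp,
\qquad
\beta_j(w;v)=\frac{\eps_jp}{q_j}\sum_{e\in E_j}\frac{(x_w)_e}{\nu_e(v)} .
\]
The probabilities $\nu_e(v)\in[\eps_jp,1]$ follow $x_v$ and explore among lightly loaded users. The quantity $\beta_j(w;v)$ measures how poorly they estimate the worth of $x_w$. Start from $\hat f_0=0$, and run the following steps in epochs $j=1,\dots,J$.
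\begin{enumerate}
\item Find $w_j\in\scW$ that is itself a maximizer over $\scW$ of the linear function
\[
\Psi_j(w)=\hat f_{j-1}(w)-3000\,\pi_j(w)+10\,\beta_j(w;w_j).
\]
Such a point exists by Lemma~\ref{l:fixed}.
\item Put each $e\in E_j$ in $F_j$ independently with probability $\nu_e(w_j)$. Serve $F_j$ for $\lfloor(1-2\eps)q_jT\rfloor$ rounds.
\item Set $\hat f_j(w)=q_j^{-1}\sum_e (x_w)_e/\nu_e(w_j)$, the sum being over the uncovered matches in $F_j$.
\end{enumerate}

\begin{theorem}\label{t:main}
Let $\sigma$ be arbitrary, let $\eps$ be admissible, and let $\ell$ be the code selected in Phase~I by any rule. Then w.h.p., for all plans $x$,
\[
M_T(\coda)\ \ge\ x(\scM)-c\left(\eps|x|+\frac{n^2\,\|x\|_\ell}{\eps T}+\frac{\log n}{\eps}\right).
\]
\end{theorem}

An optimal plan on a set $H$ can be described with only $O(n\log n)$ bits beyond those needed for $H$ (Lemma~\ref{l:flat}). This gives a form of the theorem that only requires counting. In each corollary, \coda\ uses the code given in its proof, and $\eps$ is any admissible value unless stated otherwise.

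\begin{corollary}[Small families]\label{c:family}
Let $\scH$ be a family of subsets of $E$, known at the end of Phase~I. W.h.p., for all $H\in\scH$ and $\kappa\in[1/n,1]$,
\[
M_T(\coda)\ge(1-c\eps)V_\kappa(H)-\kappa|H\setminus\scM|-c\kappa\,\frac{n^2(\log|\scH|+n\log n)}{\eps T}.
\]
If $\scH$ is fixed in advance, then for a suitable $\eps$ depending only on $n$, $T$ and $|\scH|$, w.h.p.
\[
M_T^*-M_T(\coda)\le\min_{H\in\scH}|H\triangle\scM|+c\,n\sqrt{\log|\scH|+n\log n}.
\]
\end{corollary}

Matches outside $H$ cost nothing in the first bound, however irregular they are.

We turn to clusters. Let $\Delta_C$ be the least number of signs that must be changed so that each side has at most $C\le n$ distinct columns. Put
\[
\Lambda_C=\frac{n(C+\log n)\min\{M,T\}+n^3\log n}{\eps T}.
\]

\begin{corollary}[Clusters]\label{c:cluster}
For every $\sigma$, w.h.p.
\[
M_T(\coda)\ge(1-c\eps)M_T^*-c\min_C\,(\Delta_C+\Lambda_C).
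\]
\end{corollary}

\begin{remark}\label{r:compare}
We compare this with~\cite[Theorem~3]{VPG}. That theorem has a parameter $S\in[\log n,n/\log n]$, with $S'=2S+4\sqrt{S\log n}$. It bounds the number of clusters of girls by
\[
C^G=\min\Bigl\{n,\ \min_{\rho\ge0}\bigl(C^G_{\rho/2}+3\rho S'\bigr)\Bigr\},
\]
where $C^G_\rho$ is the covering number of their columns at Hamming radius $\rho$, and likewise for $C^B$. It concludes that $M_T(\smi)=\Theta(M)$ if $M_T^*=M$ w.h.p., $T=\omega(n(C^G+C^B+S'))$ and $M=\omega(n^2\log n/S)$.

Assume these hypotheses and let $C=\max\{C^G,C^B\}$. Since $T\le n^2$, we have $C=o(n)$, and the minimizing radii satisfy $\rho S=o(\tau)$. Therefore $\Delta_C=o(T/S)=o(MT/(n^2\log n))$. In particular,
\begin{equation}\label{e:hyp}
T=\omega\bigl(n(C+\log n)\bigr),\qquad TM=\omega(n^3\log n),\qquad \Delta_C=o(M).
\end{equation}
Under~\eqref{e:hyp} alone, Corollary~\ref{c:cluster} with $\eps\to0$ slowly enough gives
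\[
M_T(\coda)\ge M_T^*-o(M).
\]
So $\Theta(M)$ improves to $(1-o(1))M$, with no logarithmic loss in the hypotheses. The assumption $M_T^*=M$ is not needed for the displayed bound. The tolerated perturbation is larger by a factor $n^2\log n/T$, and it is measured in total rather than column by column.
\end{remark}

The next three corollaries apply to markets whose covering numbers may equal $n$ even at radius $\Omega(n)$.

\begin{corollary}[Latent factors]\label{c:latent}
Suppose that changing $\Delta$ signs of $\sigma$ gives latent dimension $d\le n/2$. Then w.h.p.
\[
M_T(\coda)\ge(1-c\eps)M_T^*-\Delta-c\,\frac{dn^3\log n}{\eps T}.
\]
For every $T\le n^2$, a suitable $\eps$ gives $M_T^*-M_T(\coda)\le\Delta+c\,n^{3/2}\sqrt{d\log n}$ w.h.p.
\end{corollary}

When $M_T^*=M$ and $\Delta=0$, almost all matches are thus uncovered as soon as $TM=\omega(dn^3\log n)$. Theorem~\ref{t:latentLB} shows that $TM=\Omega(dn^3)$ is necessary, and~\eqref{e:latentLB} matches the second bound up to $\sqrt{\log n}$.

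Clusters do not account for this corollary. Let the vectors $a'_g$ have pairwise angles at least $\pi/3$, which is possible with $d=O(\log n)$, and let the $a_b$ be independent and uniform on the sphere. Any two girls then get different signs from each boy with probability at least $1/3$. So w.h.p.\ all their columns are more than $n/4$ apart. Hence $C^G=n$, and $\Delta_C\ge(n-C)n/8$ for every $C$.

Call $x$ a \emph{$k$-block plan} if it is a plan of the form $\sum_{i=1}^k w_i\one_{X_i\times Y_i}$ with $w_i\ge0$. The blocks may overlap and need not consist of matches only.

\begin{corollary}[Blocks]\label{c:block}
For every $\sigma$, and a suitable $\eps$ depending only on $n$, $T$ and $k$, w.h.p.\ all $k$-block plans $x$ satisfy
\[
M_T(\coda)\ge x(\scM)-c\sqrt{nkT\log n}.
\]
\end{corollary}

For example, suppose that the users form $k$ hidden communities, each with $n/k$ boys and $n/k$ girls who all like each other. If $T=\omega(nk\log n)$ and $T\le n^2/k$, then \coda\ uncovers $(1-o(1))T$ matches, whatever the preferences between communities are.

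Noise models for $\sigma$ are left open in~\cite{VPG}. Theorem~\ref{t:main} handles persistent noise of constant rate.

\begin{corollary}[Noise]\label{c:noise}
Let $\sigma^\circ$ have at most $C$ distinct columns per side, and let $\scM^\circ$ be its set of matches. Obtain $\sigma$ by flipping each sign independently with probability $\eta\le1/4$. For each $\kappa\in[1/n,1]$, w.h.p.
\[
M_T(\coda)\ge\bigl((1-\eta)^2-c\eps\bigr)V_\kappa(\scM^\circ)-\frac{c\log n}{\eps}\Bigl(nC+\frac{\kappa n^3}{T}\Bigr).
\]
\end{corollary}

We next show that the trade-off between $|x|$ and $\|x\|_\ell$ in Theorem~\ref{t:main} is nearly tight.

\begin{theorem}\label{t:blockLB}
Let $k\ge2$ divide $n$, let $\max\{k,c\log n\}\le\tau\le n/k$, and let $h\in[\log n,n/2]$ be an integer. There are a code $\ell$ and a random pair $(\sigma,x)$, where $x$ is a $k$-block plan with $|x|\le h\tau$ and $\|x\|_\ell\le 4phk\log k$, such that every algorithm $A$ satisfies
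\[
\E[x(\scM)-M_T(A)]=\Omega(h\sqrt{k\tau}).
\]
\end{theorem}

On these instances, Theorem~\ref{t:main} with $\eps=\sqrt{c_0k\log n/\tau}$ loses $O(h\sqrt{k\tau\log n})$ matches. (If this $\eps$ exceeds $1/10$, that bound is trivial.) Taking $h=\lfloor n/2\rfloor$ gives the lower bound $\Omega(\sqrt{nkT})$ for Corollary~\ref{c:block}.

Finally, we consider running time. Step~1 of Phase~II works in exponential dimension, and we do not know how to carry it out efficiently. Two special cases can do without it. Let $\|x\|_*$ be the nuclear norm of $x$, viewed as an $n\times n$ matrix.

\begin{theorem}\label{t:efficient}
For each admissible $\eps$ there are polynomial-time matchmakers $A_1$ and $A_2$ with the following guarantees.
\begin{enumerate}
\item[(a)] $A_1$ takes a radius $\rho$. If both covering numbers at radius $\rho$ are at most $C$, then w.h.p.
\[
M_T(A_1)\ge(1-c\eps)M_T^*-c(n\rho+\Lambda_C).
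\]
\item[(b)] For every $\sigma$, w.h.p., for all plans $x$,
\[
M_T(A_2)\ge(1-5\eps)\,x(\scM)-c\,\|x\|_*\sqrt{\frac{n^3\log n}{\eps T}}-\frac{c\log n}{\eps}.
\]
\end{enumerate}
\end{theorem}

With $\rho=n/S$, part (a) uncovers $(1-o(1))M$ matches in polynomial time under the hypotheses of~\cite[Theorem~3]{VPG}. A $k$-block plan has $\|x\|_*\le k\tau$. So in the community example, part (b) uncovers $(1-o(1))T$ matches once $T=\omega(nk^2\log n)$.

\section{Conclusions and Open Questions}

Clusterability is one of several ways in which a good plan can have a short description, and a short description suffices for matchmaking (Theorem~\ref{t:main}). This strengthens the guarantee for clustered markets (Corollary~\ref{c:cluster} and Theorem~\ref{t:efficient}), and gives nearly optimal guarantees for latent factors and blocks (Corollaries~\ref{c:latent} and~\ref{c:block}, Theorems~\ref{t:latentLB} and~\ref{t:blockLB}). We leave open:
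\begin{itemize}
\item[i.] whether the bounds of Corollaries~\ref{c:latent} and~\ref{c:block} can be attained in polynomial time;
\item[ii.] whether their factors $\sqrt{\log n}$ are necessary;
\item[iii.] how the bounds change when users log in at unequal and unknown rates.
\end{itemize}

\appendix
\section{Ancillary Lemmas}

\subsection{Concentration and serving}

\begin{lemma}\label{l:conc}
Let $Z=\sum_iZ_i$ with independent $Z_i\in[0,R]$. For $0<\lambda\le1/R$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
|Z-\E Z|\le\lambda\sum_i\E Z_i^2+t/\lambda .
\]
If $R=1$, $\E Z\le m$ and $0<\delta\le1$, then $|Z-\E Z|\le\delta m$ with probability at least $1-2e^{-\delta^2m/4}$.
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\lambda(Z-\E Z)}\le\exp(\lambda^2\sum_i\E Z_i^2)$. Apply Markov's inequality. For the second claim take $\lambda=\delta/2$ and $t=\delta^2m/4$.
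\end{proof}

\begin{lemma}\label{l:serve}
Let $0<\delta\le1/4$ and $\delta^2m\ge200\log n$. Let $F$ contain pairs independently, with $\E|F(u)|\le(1-2\delta)m$ for all $u$. If $F$ is served for $t$ rounds, where $(1-\delta)mn-1\le t\le mn$, then with probability $1-O(n^{-2})$ both signs of every pair in $F$ are seen.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:conc} with deviation $\delta m/4$ to $|F(u)|$ and to the number of logins of $u$. Except with probability $O(n^{-3})$, the former is at most $(1-7\delta/4)m$. The latter is at least $(1-5\delta/4)m-1/n$, which is larger. Take a union bound over $u$.
\end{proof}

With $m=\eps\tau$ and $\delta=1/4$, the lemma shows that Phase~0 sees all its pairs w.h.p. By Lemma~\ref{l:conc}, w.h.p.\ the panel has at most $\eps\tau/2$ members per side, and each user logs in at least $\eps\tau/2$ times in Phase~I. So w.h.p.\ the columns of all panel members are seen in full. We use these facts without further mention.

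\subsection{Fixed points and optimal plans}

The next lemma is an instance of the Hartman--Stampacchia theorem~\cite{HS}.

\begin{lemma}\label{l:fixed}
A point $w_j$ as in Step~1 exists.
\end{lemma}
\begin{proof}
The set $\scW$ is compact and convex, and it contains $0$. Let $a(v)$ be the coefficient vector of the linear function $\hat f_{j-1}-3000\pi_j+10\beta_j(\cdot\,;v)$. It is continuous in $v$, because $\nu_e(v)$ is continuous and at least $\eps_jp$. By Brouwer's theorem, the map sending $v$ to the Euclidean projection of $v+a(v)$ on $\scW$ has a fixed point. At that point $\langle a(v),w-v\rangle\le0$ for all $w\in\scW$.
\end{proof}

A \emph{staircase} is a set $\{(b,g):r(b)>r(g)\}$, where $r$ is a real function on $B\cup G$. Replacing the values of $r$ by their ranks shows that there are at most $(2n)^{2n}$ staircases.

\begin{lemma}\label{l:flat}
For every $H\subseteq E$ and $\kappa\in(0,1]$, the value $V_\kappa(H)$ is attained by a plan $\sum_iw_i\one_{H\cap D_i}$, where the $D_i$ are staircases, $w_i\ge0$ and $\sum_iw_i\le\kappa$.
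\end{lemma}
\begin{proof}
Take a plan attaining $V_\kappa(H)$. Among all $x\in[0,\kappa]^H$ with the same sums $x(H(u))$, minimize $\frac12\sum_ex_e^2$. The constraints are linear, so the $2n$ equations have Lagrange multipliers, and the minimizer also minimizes the Lagrangian over the box $[0,\kappa]^H$. Thus, for some reals $\alpha_u$,
\[
x_{(b,g)}=\min\{\kappa,\max\{0,\alpha_b-\alpha_g\}\}\qquad\text{for }(b,g)\in H.
\]
For $0\le t<\kappa$, the set $\{e:x_e>t\}$ is the intersection of $H$ with the staircase $\{(b,g):\alpha_b-t>\alpha_g\}$. Now write $x=\int_0^\kappa\one_{\{x>t\}}\,dt$.
\end{proof}

\subsection{What the panel misses}

\begin{lemma}\label{l:panel}
Fix a partition of each side into at most $C\le n$ linearly ordered classes. Call $u$ \emph{skipped} if neither $u$ nor any earlier user of the same class is in the panel. W.h.p., every plan supported on $\scM$ has total weight $O(\Lambda_C)$ on the pairs that contain a skipped user.
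\end{lemma}
\begin{proof}
Consider at most $C$ disjoint lists whose items are marked independently with probability $\lambda$. Scan them in turn, leaving each list at its first mark. The scan meets at most $C$ marks. By Lemma~\ref{l:conc}, $\lceil c(C+\log n)/\lambda\rceil$ independent trials contain more than $C$ marks w.h.p. So w.h.p.\ the scan visits $O((C+\log n)/\lambda)$ items. We apply this twice on each side.

First, let the lists be the classes, marked by the random part of the panel, so that $\lambda=p_0/4$. Every skipped user is visited. Each carries weight at most $\tau$, for a total of $O(n(C+\log n)/\eps)$.

Second, assume $M\ge1$ and replace each user in the lists by his or her matches. Mark the matches with key at most $\lambda=\min\{p_0,s/(2M)\}$. Their expected number is at most $s/2$, so w.h.p.\ there are at most $s$ of them, and then all their endpoints are in the panel. Hence every match of a skipped user is visited. The number of these matches is
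\[
O\Bigl(\frac{C+\log n}{p_0}+\frac{(C+\log n)M}{s}\Bigr)=O\Bigl(\frac{n^3+n(C+\log n)M}{\eps T}\Bigr).
\]
The smaller of the two bounds is $O(\Lambda_C)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{t:latentLB}}

Split $G$ into $N$ classes of equal size. Every girl likes every boy. Each boy $b$ independently draws a uniform set $R_b$ of $r$ classes, and likes exactly the girls in those classes. Then $M=rn^2/N$. The polynomial $\frac12-\prod_{j\in R_b}(t-j)^2$ is positive at the integers in $R_b$ and negative at all other integers. Let $a_b$ be its coefficient vector, and let $a'_g=(1,i,\dots,i^{2r})$ for $g$ in class $i$. Let all $a_g$ and $a'_b$ equal one nonzero vector. This shows that $\sigma$ has latent dimension $2r+1$.

Condition on the logins, and let $b$ log in $t$ times. Each login tries at most one new class. If $t\le N/2$, each new class lies in $R_b$ with conditional probability at most $2r/N$. So the expected number of classes in $R_b$ that are tried is at most $2rt/N$. For $t>N/2$ this bound is trivial. Each such class yields at most $n/N$ matches. Summing over $b$ gives
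\[
\E M_T(A)\le\frac{2rnT}{N^2}=\frac{2TM^2}{rn^3}.
\]

If $T\ge2M$, each boy has $M/n\le\tau/2$ matches, and each girl has a binomial number of matches with the same mean. If also $\tau\ge c\log n$, Lemma~\ref{l:conc} shows that w.h.p.\ every user has at most $3\tau/4$ matches and at least $3\tau/4$ logins. Serving $\scM$ then uncovers all of it. \qed

\subsection{Proof of Theorem~\ref{t:main}}

We first control the random partition, the sampling probabilities and the estimates. An induction then shows that each $w_j$ is nearly optimal, and we conclude by counting matches.

Condition on Phases~0 and~I, so that $\ell$ is fixed. Put $f(w)=x_w(\scM)$ and $\pi_{J+1}=\pi_J/2$. The definitions give
\begin{equation}\label{e:params}
\eps_j^2q_j=\tfrac34\eps^2,\quad \eps_1>\tfrac1{20},\quad \pi_{j+1}=\tfrac12\pi_j,\quad
\sum_jq_j\pi_j\le\tfrac32\pi_J,\quad \sum_jq_j=1-4^{-J}\ge1-10\eps .
\end{equation}
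Let $w^*$ maximize $(1-10\eps)f(w)-5400\,\pi_J(w)$ over the compact set of $w\ge0$ for which $x_w$ is a plan. It does not depend on the randomness of Phase~II. Since $\pi_J(w)=\eps|x_w|+4\ell(w)/(3\eps p)$ and $f(w)\le|x_w|$, it suffices to prove that w.h.p.
\begin{equation}\label{e:goal}
M_T(\coda)\ge(1-10\eps)f(w^*)-5400\,\pi_J(w^*)-4\log n/\eps .
\end{equation}
Each event below fails with probability $O(n^{-2})$ per epoch, and $J=O(\log n)$.

\medskip\noindent\textbf{The partition.}
We have $\eps_j^2q_jn\ge\eps_j^2q_j\tau\ge\frac34c_0\log n$. So the second part of Lemma~\ref{l:conc} gives
\begin{equation}\label{e:part1}
p\,|E_j(u)|\le\tau_j\quad\text{for all }j,u,\qquad\text{and}\qquad w^*\in\scW .
\end{equation}
For each $H$ of finite length, apply the first part with $t=\ell(H)$ to $|H\cap E_j|$ (with $\lambda=1$) and to $|H\cap\scM\cap E_j|$ (with $\lambda=\eps_j$). The definition of a code allows a union bound over $H$. Multiplying by $w_H$ and summing, we get for all $w\ge0$
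\begin{equation}\label{e:part2}
x_w(E_j)\le2q_j|x_w|+\ell(w),\qquad
\bigl|q_j^{-1}x_w(\scM\cap E_j)-f(w)\bigr|\le\pi_j(w).
\end{equation}
From now on, fix a partition that satisfies \eqref{e:part1} and~\eqref{e:part2}.

\medskip\noindent\textbf{The sampling probabilities.}
Fix $j$. Write $x=x_{w_j}$, $\nu_e=\nu_e(w_j)$ and $\beta_j=\beta_j(\cdot\,;w_j)$, and let $y_u$ be the relative loads of $w_j$. By~\eqref{e:part1},
\[
\sum_{e\in E_j(u)}\nu_e\le(1-6\eps_j)\bigl(y_u\tau_j+(1-y_u)\tau_j\bigr)+\eps_j\tau_j\le(1-4\eps_j)q_j\tau .
\]
Lemma~\ref{l:serve}, with $m=q_j\tau$ and $\delta=2\eps_j$, shows that all matches in $F_j$ are uncovered.

Since $\sum_uy_u=2x(E_j)/\tau_j$, at most $4x(E_j)/\tau_j$ users have $y_u>1/2$. By~\eqref{e:part1} they lie in at most $4x(E_j)/p$ pairs of $E_j$. On these pairs $x_e/\nu_e\le5/2$, because $1-6\eps_j\ge2/5$. On all other pairs of $E_j$ we have $\nu_e\ge p/10$. Hence $\sum_{e\in E_j}x_e/\nu_e\le20x(E_j)/p$, and~\eqref{e:part2} gives
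\begin{equation}\label{e:self}
\beta_j(w_j)\le20\,\eps_j\,x(E_j)/q_j\le40\,\pi_j(w_j).
\end{equation}

\medskip\noindent\textbf{The estimates.}
Condition on the past of epoch $j$. For each $H$ of finite length, apply Lemma~\ref{l:conc} to $\sum_{e\in H\cap\scM\cap F_j}1/\nu_e$, with $\lambda=1/R=\eps_jp$ and $t=\ell(H)$. This sum differs from its mean $|H\cap\scM\cap E_j|$ by at most
\[
\eps_jp\sum_{e\in H\cap E_j}\frac1{\nu_e}+\frac{\ell(H)}{\eps_jp}.
\]
Take a union bound over $H$, multiply by $w_H/q_j$, sum, and use~\eqref{e:part2}. This gives
\begin{equation}\label{e:est}
|\hat f_j(w)-f(w)|\le\beta_j(w)+2\pi_j(w)\qquad\text{for all }w\in\scW .
\end{equation}

\medskip\noindent\textbf{The induction.}
For $1\le j\le J+1$ and $w\in\scW$, define
\[
\Phi_j=\max_{v\in\scW}\bigl(f(v)-3600\,\pi_j(v)\bigr),\qquad
\Gamma_j(w)=\Phi_j-f(w)+3600\,\pi_j(w)\ge0 .
\]
The sequence $\Phi_j$ is nondecreasing. We claim that
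\begin{equation}\label{e:inv}
|\hat f_{j-1}(w)-f(w)|\le\tfrac19\Gamma_j(w)+600\,\pi_j(w)\qquad\text{for all }w\in\scW .
\end{equation}
For $j=1$ this holds because $f(w)\le|x_w|\le20\pi_1(w)$. Assume it for some $j\le J$, and let $U=\Psi_j(w_j)=\max_{\scW}\Psi_j$.

Evaluate $\Psi_j$ at a point where $\Gamma_j=0$. By~\eqref{e:inv} and $\beta_j\ge0$, we get $U\ge\Phi_j$. Evaluating at $w_j$ and using \eqref{e:inv} and~\eqref{e:self}, we get
\[
U\le f(w_j)+\tfrac19\Gamma_j(w_j)+(600-3000+400)\pi_j(w_j)
=\tfrac19\Phi_j+\tfrac89\bigl(f(w_j)-1800\,\pi_j(w_j)\bigr).
\]
The last bracket is at most $\Phi_{j+1}$, since $1800\pi_j=3600\pi_{j+1}$. The two bounds on $U$ therefore give
\begin{equation}\label{e:good}
f(w_j)-1800\,\pi_j(w_j)\ge\Phi_j,\qquad U\le\Phi_{j+1}.
\end{equation}
Now take any $w\in\scW$. From $\Psi_j(w)\le\Phi_{j+1}$ and~\eqref{e:inv},
\begin{align*}
10\,\beta_j(w)&\le\Phi_{j+1}-f(w)+3600\,\pi_j(w)+\tfrac19\Gamma_j(w)\\
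&\le\tfrac{10}9\bigl(\Phi_{j+1}-f(w)+3600\,\pi_j(w)\bigr)
=\tfrac{10}9\bigl(\Gamma_{j+1}(w)+3600\,\pi_{j+1}(w)\bigr).
\end{align*}
By~\eqref{e:est}, $|\hat f_j(w)-f(w)|\le\frac19\Gamma_{j+1}(w)+404\,\pi_{j+1}(w)$. This proves~\eqref{e:inv} for $j+1$. Hence~\eqref{e:good} holds in every epoch.

\medskip\noindent\textbf{Counting matches.}
Given the past, $|F_j\cap\scM|$ is a sum of independent indicators with mean at least $(1-6\eps_j)x_{w_j}(\scM\cap E_j)$. Apply Lemma~\ref{l:conc} with $\lambda=\eps_j$ and $t=2\log n$. Then use \eqref{e:part2}, the inequality $\eps_jf\le\pi_j$, and~\eqref{e:good}:
\[
|F_j\cap\scM|+\frac{2\log n}{\eps_j}\ge(1-7\eps_j)\,x_{w_j}(\scM\cap E_j)\ge q_j\bigl(f(w_j)-8\pi_j(w_j)\bigr)\ge q_j\Phi_j .
\]
Since $w^*\in\scW$, we have $\Phi_j\ge f(w^*)-3600\pi_j(w^*)$. The sets $F_j$ are disjoint, and all their matches are uncovered. Summing over $j$, with \eqref{e:params} and $\sum_j1/\eps_j\le2/\eps$, gives~\eqref{e:goal}. \qed

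\subsection{Proofs of Corollaries~\ref{c:family}--\ref{c:noise}}

Throughout we may assume that the factors $1-c\eps$ are nonnegative, since the claims are otherwise trivial.

\begin{proof}[Proof of Corollary~\ref{c:family}]
Let $L=\log|\scH|+2n\log(2n)+2\log n$. Give length $L$ to every nonempty $H\cap D$, with $H\in\scH$ and $D$ a staircase, and infinite length to all other sets. This is a code. The plan $x$ of Lemma~\ref{l:flat} satisfies
\[
|x|=V_\kappa(H),\qquad \|x\|_\ell\le\kappa L,\qquad x(\scM)\ge|x|-\kappa|H\setminus\scM| .
\]
Theorem~\ref{t:main} gives the first bound. Its term $\log n/\eps$ is absorbed because $\kappa n^3\ge T$.

For the second bound take $\kappa=1$ and $\eps=n\sqrt{c_0L}/T$. If $\eps>1/10$, the claim follows from $M_T^*\le T$, whatever the matchmaker does. Otherwise $\eps$ is admissible, because $\eps^2\tau=c_0nL/T\ge c_0\log n$. Now use $V(H)\ge V(\scM)-|\scM\setminus H|$, together with \eqref{e:omni} and $M_T^*\le T$.
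\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cluster}]
Let $\phi$ map the users, and $\psi$ the panel members, to $\{0,\dots,n\}$. Say that $u$ \emph{approves} $v$ if $\phi(v)\ne0$ and $u$ likes a strict majority of those panel members $z$ on the side of $v$ that have $\psi(z)=\phi(v)$. The \emph{vote graph} of $(\phi,\psi)$ is the set of pairs who approve each other. The family $\scH$ of vote graphs is known after Phase~I, and $\log|\scH|\le4n\log(n+1)$. We use the code of Corollary~\ref{c:family} for this family.

Fix the minimizing $C$, and a sign function at distance $\Delta_C$ from $\sigma$ with at most $C$ distinct columns per side. Its equal columns define classes. Let $\delta_u$ be the number of changed signs in the column of $u$, and order each class by nondecreasing $\delta_u$. The \emph{representative} of a class is its first panel member, if it has one. Let $\phi$ be $0$ on skipped users and the class index on the others. Let $\psi$ be the class index on representatives and $0$ elsewhere. Call the resulting vote graph $H$.

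If $u$ is not skipped and has representative $z$, then $\delta_z\le\delta_u$. So the columns of $u$ and $z$ under $\sigma$ differ in at most $2\delta_u$ places. Hence $|H\triangle\scM'|\le2\Delta_C$, where $\scM'$ is the set of matches between users who are not skipped. It follows that $|H\setminus\scM|\le2\Delta_C$ and, by Lemma~\ref{l:panel},
\[
V(H)\ge V(\scM')-2\Delta_C\ge V(\scM)-O(\Lambda_C)-2\Delta_C .
\]
Apply Corollary~\ref{c:family} with $\kappa=1$, and~\eqref{e:omni}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:latent}]
Warren's theorem~\cite{Warren} states that $m$ real polynomials of degree at most $D$ in $N\le m$ variables take at most $(4eDm/N)^N$ sign patterns in $\{-1,+1\}^m$. With $m=n^2$, $D=2$ and $N=2nd$, each of the two preference matrices has at most $(4en/d)^{2nd}$ possible values. So the sets of matches that arise in latent dimension $d$ form a family $\scH$ with $\log|\scH|=O(nd\log n)$. Some $H\in\scH$ has $|H\triangle\scM|\le\Delta$. Both claims follow from Corollary~\ref{c:family} with $\kappa=1$, using $V(H)\ge V(\scM)-|\scM\setminus H|$ and~\eqref{e:omni}.
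\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:block}]
Give each nonempty $X\times Y$ the length $2(|X|+|Y|+1)\log n$. This is a code, because $\sum_{X\ne\emptyset}n^{-2|X|}=(1+n^{-2})^n-1\le1$. Each nonempty block of a plan has $w_i|X_i|\le\tau$ and $w_i|Y_i|\le\tau$. Hence $\|x\|_\ell\le6k\tau\log n$. Apply Theorem~\ref{t:main} with $\eps=\sqrt{c_0k\log n/\tau}$. If this exceeds $1/10$, the claim follows from $x(\scM)\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:noise}]
Use the code of Corollary~\ref{c:cluster}. Call a class of equal columns of $\sigma^\circ$ \emph{large} if it has at least $800\log n/p_0$ users. Let $H$ be the set of pairs in $\scM^\circ$ with both users in large classes. The other classes hold $O(C\log n/p_0)$ users in total, so
\[
V_\kappa(H)\ge V_\kappa(\scM^\circ)-O(nC\log n/\eps).
\]
By Lemma~\ref{l:conc}, w.h.p.\ every large class has at least $100\log n$ members in the random part of the panel. That part is independent of the noise. By Hoeffding's inequality, the majority of a given user's signs on these members agrees with $\sigma^\circ$, except with probability at most $n^{-12}$. So w.h.p.\ $H$ is a vote graph.

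Let $x$ be the plan of Lemma~\ref{l:flat} for $H$. When $H$ is a vote graph, $\|x\|_\ell=O(\kappa n\log n)$. The plan $x$ does not depend on the noise, and each pair of $H$ lies in $\scM$ independently with probability $(1-\eta)^2$. By Lemma~\ref{l:conc}, w.h.p.\ $x(\scM)\ge((1-\eta)^2-\eps)|x|-2\log n/\eps$. Apply Theorem~\ref{t:main}, which holds conditionally on $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:blockLB}}

We embed $h$ copies of the standard hard instance for $k$-armed bandits~\cite{Auer}. Split $G$ into $k$ classes of equal size, and let every girl like every boy. Fix $h$ \emph{active} boys; the other boys like nobody. Each active boy $b$ independently draws a uniform class $i_b$. He likes each girl independently, with probability $\frac12+\gamma$ in class $i_b$ and $\frac12$ elsewhere, where $\gamma=\sqrt{k/\tau}/12$.

Let $H$ be the set of pairs $(b,g)$ with $b$ active and $g$ in class $i_b$. If no class is drawn by more than $n/k$ boys, put $x=pk\one_H$. This is a $k$-block plan with $|x|=h\tau$. Otherwise put $x=0$. By Lemma~\ref{l:conc}, the second case has probability at most $2ke^{-n/(8k)}\le n^{-3}$. Hence
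\[
\E\,x(\scM)\ge h\tau(\tfrac12+\gamma)-o(1).
\]
Give each of the $k^h$ possible sets $H$ the length $h\log k+2\log n\le4h\log k$. This code gives the stated bound on $\|x\|_\ell$.

Fix an active boy $b$. Condition on the logins, on the coins of $A$, and on the preferences of all other users. Let $b$ log in $t$ times, and let $N_i$ be the number of distinct girls of class $i$ shown to him. Write $\E_i$ for expectation given $i_b=i$, and $\E_0$ for expectation when all his signs are fair coins. By the chain rule, the Kullback--Leibler divergence of the law of his answers under $\E_0$ from their law under $\E_i$ is
\[
-\tfrac12\log(1-4\gamma^2)\,\E_0N_i\le4\gamma^2\E_0N_i .
\]
Pinsker's inequality gives $\E_iN_i\le\E_0N_i+t\gamma\sqrt{2\E_0N_i}$. Since $\sum_iN_i\le t$, averaging over $i$ bounds the conditional mean of $N_{i_b}$ by $t/k+\gamma t\sqrt{2t/k}$.

Now $\E t=\tau$ and $\E t^{3/2}\le(\tau^2+\tau)^{3/4}\le2\tau^{3/2}$. So $\E N_{i_b}\le\tau/2+\sqrt2\,\tau/6\le3\tau/4$. The expected number of distinct likes revealed by $b$ is therefore at most $\tau/2+3\gamma\tau/4$. Summing over the active boys gives $\E[x(\scM)-M_T(A)]\ge h\gamma\tau/4-o(1)$. \qed

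\subsection{Proof of Theorem~\ref{t:efficient}}

Both matchmakers run Phases~0 and~I, without selecting a code, and compute a plan $\hat x$. They spend the remaining rounds serving a set that contains each pair $e$ independently with probability $(1-4\eps)\hat x_e$. By Lemma~\ref{l:serve} (with $m=\tau$ and $\delta=2\eps$) and Lemma~\ref{l:conc}, w.h.p.\ they uncover at least $(1-5\eps)\hat x(\scM)-2\log n/\eps$ matches. It remains to choose $\hat x$.

\medskip\noindent(a) For users $u,z$ on the same side, let $d(u,z)$ be the Hamming distance between their columns. Let $\hat d(u,z)$ be $1/p_0$ times the number of users $v$ such that $\sigma(v,u)\ne\sigma(v,z)$ and the pair formed by $u$ and $v$ has key at most $p_0$. This quantity is known whenever $z$ is in the panel. Put $\xi=6\log n/p_0$. Lemma~\ref{l:conc}, with $\lambda=1/2$ and $t=3\log n$, shows that w.h.p.\ $|\hat d-d|\le d/2+\xi$ for all $u,z$.

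Keep $u$ if some panel member $z$ has $\hat d(u,z)\le3\rho+\xi$, and then estimate the column of $u$ by that of $z$. The estimate errs in at most $6\rho+4\xi$ places. Let $H$ be the set of estimated matches among the kept users, and $\scM'$ the set of their true matches. Then
\[
|H\triangle\scM'|\le2n(6\rho+4\xi)=O(n\rho+\Lambda_C).
\]
The coverings partition each side into at most $C$ classes of diameter at most $2\rho$. Order them arbitrarily. Every user who is not skipped has a panel member within distance $2\rho$, and so is kept. By Lemma~\ref{l:panel}, $V(\scM')\ge V(\scM)-O(\Lambda_C)$. Let $\hat x$ attain $V(H)$; it is found by a maximum flow computation. Then $\hat x(\scM)\ge V(\scM')-|H\triangle\scM'|$, and~\eqref{e:omni} completes the proof.

\medskip\noindent(b) We use the duality argument of nuclear norm matrix completion~\cite{KLT}. Let $Y$ be the matrix equal to $1/p_0$ on the matches with key at most $p_0$, and to $0$ elsewhere. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} concerns independent centered $n\times n$ matrices $Z_e$ of operator norm at most $R$, such that $\sum_e\E Z_eZ_e^\top$ and $\sum_e\E Z_e^\top Z_e$ have norm at most $v$. It states that
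\[
\Pr\Bigl(\Bigl\|\sum_eZ_e\Bigr\|\ge\theta\Bigr)\le2n\exp\Bigl(-\frac{\theta^2}{2v+2R\theta/3}\Bigr).
\]
Apply it to the single-entry matrices that sum to $Y-\one_{\scM}$, with $R=1/p_0$, $v=n/p_0$ and $\theta=3\sqrt{n\log n/p_0}$. Since $np_0\ge\log n$, w.h.p.\ $\|Y-\one_{\scM}\|\le\theta$. Then $|\langle x,Y\rangle-x(\scM)|\le\theta\|x\|_*$ for all $x$.

Let $\hat x$ maximize the concave function $\langle x,Y\rangle-\theta\|x\|_*$ over plans, up to an additive error of $1$. This takes polynomial time. For every plan $x$ we get $\hat x(\scM)\ge x(\scM)-2\theta\|x\|_*-1$, as required. \qed

\end{document}
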